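# Local Inhibition Limits Selective Amplification in the Competitive Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The competitive layer model (CLM) is a symmetric network of linear threshold neurons that binds features and amplifies salient groups. Its dynamics is bounded if self-inhibition outweighs the total excitation at every neuron. We show that this condition limits what the network can amplify. Suppose that the layers are identical, that a family of patterns covers each feature $m>1$ times on average, and that each pattern is bound and amplified by a factor $a$ while all other features are silent. Then some stimulus confined to the overlap of two patterns has a ground state with gain at least $\frac a2(1-\frac1m)$. This holds for arbitrary lateral inhibition and any number of auxiliary neurons without afferent input. The factor 2 is optimal. So is the stability threshold, since an arbitrarily small violation permits unbounded selectivity for patterns with bounded relative overlap. For single layers with a convex energy and a prescribed range of gains, we also determine the best selectivity between displays of binary features up to a constant factor. It is governed by the positive-weight quantum adversary bound. For the example of contour grouping, the stability condition implies that a full orientation array which amplifies circles of many radii also amplifies an isolated edge nearly half as strongly.

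## 1 Introduction

Recurrent excitation can raise the response to a coherent stimulus far above the response to its parts. This is the main advantage that Wersing, Steil & Ritter (2001), cited below as WSR, claim for the CLM over spin models: faint contours are enhanced while noise is not. Their Theorem 1 guarantees bounded activity through inhibition that is local to each neuron. They operate the network just inside this stability margin, where the gain is large, and propose an extension to detectors at all orientations (WSR, Sec. 6.2). In such an array every feature belongs to many possible groups. How much of the gain can then be selective?

Later work has enlarged the known region of stability. Wersing, Beyn & Ritter (2001) gave further criteria in terms of the excitatory weights, and Hahnloser, Seung & Slotine (2003) showed that copositivity is the exact criterion for symmetric networks. These results do not say which computations require the larger region. Xie, Hahnloser & Seung (2002) constructed lateral inhibition that lets overlapping groups compete, but did not aim to amplify a group more than its subsets.

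The closest earlier limit on selectivity is due to Li & Dayan (1999). In their symmetric two-unit system, the gain for a one-sided input cannot exceed twice the gain for an ambiguous input unless the symmetric response loses stability. They extended the comparison to particular orientation-tuned networks. Their bound concerns spontaneous symmetry breaking, which the CLM permits and indeed uses. Rubin, Abbott & Sompolinsky (2017) showed that binary neurons need balanced excitation and inhibition for selectivity that is robust to noise. We know of no earlier bound on the selectivity for wholes over parts that covers all locally stabilized symmetric networks.

In this contribution we prove such a bound for steady states and ground states, and show that its limiting constant and its stability hypothesis are both sharp. Section 2 defines the model. Section 3 states the bound, the matching constructions, and the cost of selectivity in convex networks. Section 4 applies the results to contours, and Section 5 discusses their scope. All proofs are in Appendix A.

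## 2 The CLM as a Selective Amplifier

### 2.1 Architecture and Energy

A neuron $i=(r,\alpha)$ belongs to a column $r$ and a layer $\alpha\in\{1,\dots,L\}$. There is a set $F$ of $N$ feature columns. We also allow any finite number of auxiliary columns, whose afferent input is zero. With a common afferent weight scaled to 1, the dynamics of WSR reads

$$\dot x_i=-x_i+\sigma\big(x_i+b_i-(Ax)_i\big),\qquad \sigma(u)=\max(0,u), \tag{1}$$

where $b_{r\alpha}=h_r$ is the input and

$$A_{r\alpha,r'\beta}=I_r^{\alpha\beta}\delta_{rr'}-f^\alpha_{rr'}\delta_{\alpha\beta}.$$

The vertical interactions $I_r^{\alpha\beta}>0$ and the lateral interactions $f^\alpha_{rr'}$ are symmetric. *Standard couplings* means $I_r^{\alpha\beta}=1$ and $f^\alpha=f$ for all layers. Activities stay nonnegative, and the energy

$$E(x)=\tfrac12Q(x)-b\cdot x,\qquad Q(x)=x^{\mathsf T}Ax,$$

does not increase.

The stability margins of WSR are

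$$\kappa_i=A_{ii}-\sum_{j\ne i}\max(0,-A_{ij}).$$

We call the network *locally stabilized* if all $\kappa_i>0$, which is the hypothesis of their boundedness theorem. Let $A_0$ be $A$ with its positive off-diagonal entries replaced by zero. It describes the network with all inhibition between distinct neurons removed. Local stabilization makes $A_0$ diagonally dominant and hence positive definite.

### 2.2 Displays and Gain

A *display* on $D\subseteq F$ gives inputs $h_r>0$ to the columns of $D$. The other feature columns are held silent, like the subthreshold columns of WSR (Sec. 3.3). A *unit display* has $h_r=1$ on $D$. A vector $x\ge0$ is *admissible* if it vanishes on the silent columns.

An admissible $x$ is a *steady state* if $(Ax)_i\ge b_i$ at all remaining neurons, with equality where $x_i>0$. A *ground state* is an admissible global minimum of $E$. Ground states are steady states, and they are what annealing is meant to find.

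Write $s_r=\sum_\alpha x_{r\alpha}$ for the column activity. The *gain* of a state is

$$g=\frac{\sum_{r\in D}h_rs_r}{\|h\|^2}.$$

For a unit display this is the mean activity of the displayed columns. Every steady state satisfies $b\cdot x=Q(x)=-2E(x)$. If $Q$ is positive on nonzero nonnegative vectors, minimizing $E$ along rays therefore gives the ground state gain

$$g=\max_{z\ne0\ \text{admissible}}\frac{(b\cdot z)^2}{\|h\|^2\,Q(z)}. \tag{2}$$

It does not change when $h$ is multiplied by a positive constant.

A *pattern* is a nonempty set $S\subseteq F$. It is *amplified by $a>0$* if its unit display has a steady state in which all columns of $S$ are active in one common layer only, each with activity at least $a$. Nothing is required of the auxiliary columns.

If a family of patterns is amplified using $\Lambda$ different layers, its *load* is

$$m=\frac{1}{\Lambda N}\sum_S|S|.$$

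Identical layers can be permuted, so in that case we take $\Lambda=1$. The load is then the mean number of patterns per feature. An *overlap* is a nonempty set $S\cap T$ with $S\ne T$.

## 3 Theoretical Analysis

### 3.1 A Ceiling on Selectivity

One might expect that inhibition could suppress fragments, or that auxiliary neurons could recognize complete patterns and amplify only those. Under local stabilization neither is possible beyond a fixed factor.

**Theorem 1.** *Let every pattern of a family with load $m$ be amplified by $a$.*

*i) If the CLM is locally stabilized and $m>1$, some display on an overlap has ground state gain at least*

$$\frac a2\Big(1-\frac1m\Big).$$

*If $\Lambda=1$ and every feature lies in exactly $m$ patterns, this display can be taken to be a unit display.*

*ii) Suppose only that $A_0$ is positive definite, that the activities on the patterns lie in $[a,\Gamma a]$, and that $m>\Gamma^2$. Then some display on an overlap has ground state gain at least $\frac a2(1-\Gamma^2/m)$.*

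Define the *selectivity* $R$ as $a$ divided by the largest ground state gain of a display on an overlap. Part i) gives

$$R\le\frac{2m}{m-1}.$$

This does not depend on the gain, the number of neurons, or how small the overlaps are. Equivalently, a selectivity $R>2$ forces

$$\sum_S|S|\le\frac{R}{R-2}\,\Lambda N. \tag{3}$$

For large $R$, the patterns held by a layer must be almost disjoint on average. Part ii) shows that, for responses of comparable size, the ceiling applies to every network whose excitatory part is stable by itself.

Roughly, a pattern amplified by $a$ can leak activity across its boundary only at a rate $1/a$. An overlap has two such boundaries, and inhibition cannot repay the loss. The difficulty is that different patterns may recruit different auxiliary circuits. We handle this by multiplying their responses neuron by neuron, with a normalization that shares the energy of each pattern among all its overlaps.

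WSR suggest positive thresholds for the extended model. Neither thresholds nor saturation remove the ceiling, provided that fragments may be somewhat brighter than patterns.

**Theorem 2.** *In a locally stabilized CLM, replace $\sigma$ at each neuron by any nondecreasing function $\sigma_i$ that has Lipschitz constant at most 1 and vanishes on $(-\infty,0]$. Let every feature lie in exactly $m\ge2$ patterns, all amplified by $a$ in the same layer. Then for every $\lambda>1$ there is an overlap whose display at uniform intensity $\lambda$ has mean column activity at least $(1-1/\lambda)\,a/3$ in every ground state.*

The energy for these transfer functions is given in Appendix A. Both proofs also apply if undisplayed columns merely receive zero input, as long as they are silent in the responses to the patterns.

### 3.2 Sharpness

The constant 2 cannot be lowered, even for small overlaps.

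**Theorem 3.** *Let $m,n\ge2$ be integers, $a>m$ and $0<\varepsilon<1$. There is a locally stabilized CLM with standard couplings and no auxiliary columns, and a family of patterns, such that:*

*i) every feature lies in exactly $m$ patterns, and $|S\cap T|\le|S|/n$ for $S\ne T$;*

*ii) every pattern is amplified by $a$;*

*iii) every steady state of every display on an overlap has gain at most $a/(2-\varepsilon)$.*

The hypothesis $\kappa_i>0$ cannot be relaxed by any fixed amount.

**Theorem 4.** *For every family of patterns, every $a>2$ and every $\varepsilon>0$, there is a CLM with standard couplings and one auxiliary column per pattern such that:*

*i) all $\kappa_i\ge-\varepsilon$, and the dynamics is bounded;*

*ii) every pattern is amplified by $a$ in a ground state;*

*iii) if $D$ contains at most a fraction $\varphi<1$ of every pattern, every steady state of every display on $D$ has gain at most $2/(1-\varphi)$.*

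Both constructions work for every $L$. They have $f_{rr}>0$, so the unique assignment theorem of WSR applies to them.

To compare the two regimes, take a family of load at least 2 in which no overlap exceeds half of either pattern. Let $J$ be the common vertical coupling and $J_c=\max_r\sum_{r'}\max(0,f_{rr'})$ the critical value of WSR. With $J>J_c$ the selectivity is at most 4. With $J_c\le(1+\varepsilon)J$ it can be at least $a/4$ for any $a>2$. The boundedness criterion is only a sufficient condition for stability, but it marks the exact point at which unbounded selectivity becomes available. The construction pays for a small $\varepsilon$ with weakly coupled, highly active auxiliary neurons.

### 3.3 The Price of Selectivity

Once local stabilization is dropped, how much gain does a given discrimination require? We answer this for a single layer with a convex energy.

Consider $n$ sites with two features each, such as two orientations. A stimulus is the unit display of one feature per site. Let $\mathcal T$ (targets) and $\mathcal D$ (distractors) be disjoint nonempty sets of stimuli. Define $\nu$ by

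$$\frac1\nu=\max_p\ \min_{T\in\mathcal T,\,D\in\mathcal D}\ \sum_{k:\,T_k\ne D_k}\sqrt{p_T(k)\,p_D(k)}, \tag{4}$$

where $p$ assigns to every stimulus a probability distribution on the sites. We have $1\le\nu\le n$. By Špalek & Szegedy (2006, Theorem 3.1), $\nu$ equals the positive-weight quantum adversary bound for distinguishing $\mathcal T$ from $\mathcal D$. Our proofs use only (4).

A network with $L=1$ has *range $G$* if:

- $A$ is positive semidefinite, and $Q(x)>0$ for nonzero $x\ge0$;
- the block of $A$ on the feature neurons has eigenvalues at most 1;
- $Q(x)\ge\|x_F\|^2/G$ for all $x\ge0$, where $x_F$ is the feature part of $x$.

Every steady state is then a ground state, and by (2) its gain lies between 1 and $G$. Let $R^*(G)$ be the supremum, over these networks, of the smallest target gain divided by the largest distractor gain.

**Theorem 5.** *For all $\mathcal T,\mathcal D$ and all $G\ge2$,*

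$$\frac{G}{50\,\nu^2}\le R^*(G)\le\Big(1+\frac{2\sqrt G}{\nu}\Big)^2.$$

The uncoupled network has ratio 1, so $R^*(G)=\Theta(1+G/\nu^2)$ with absolute constants. The result is analogous to the correspondence between linear span programs and the general adversary bound (Reichardt 2009), which suggested it. Here rectification leads to the positive-weight bound.

## 4 Application to Contour Grouping

### 4.1 Related Work

Li (1998) modelled contour enhancement in a full orientation array with separate excitatory and inhibitory cells. WSR use a symmetric network instead. They keep one orientation per site by preprocessing, and compute $J_c$ from the features that remain. Our results do not contradict their simulations. They concern the step from such a thinned array to fixed connections that must serve all contours.

### 4.2 Circles in a Full Orientation Array

Choose a finite set of rational unit normals, closed under negation, and $\varrho$ radii that are positive integer multiples of their common denominator. Work on an integer torus whose period exceeds four times the largest radius. A feature is a lattice point together with one of the chosen tangent orientations. Each lattice centre and radius defines a pattern, consisting of the tangent elements of that circle.

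Every feature lies on exactly $2\varrho$ circles, one on each side for each radius. Two distinct circles are tangent in at most one point, so every overlap is a single feature. Theorem 1 gives the following.

**Corollary 1.** *If a locally stabilized CLM with identical layers amplifies all these circles by $a$, then some isolated edge element has ground state gain at least $\frac a2\big(1-\frac1{2\varrho}\big)$.*

With ten radii, the isolated edge has gain at least $0.475\,a$, however many elements the circles contain. No redesign of the lateral interaction within the stability criterion avoids this. By Theorem 2, thresholds improve the situation by at most a constant factor against edges of twice the contour intensity.

### 4.3 Closure and Connectedness

Closed contours are perceptually more salient than incomplete ones (Kovács & Julesz 1993). Take a ring of $n$ aligned elements as the target, and the $n$ rings with one element turned as distractors. The sum in (4) for the $k$-th distractor is at most $\sqrt{p_T(k)}$, so $\nu\ge\sqrt n$. By Theorem 5, a ratio $R>1$ requires range $G\ge(\sqrt R-1)^2\,n/4$.

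Next, in the spirit of Minsky & Papert (1969), let two strands run around a ring and either cross or stay parallel at each of $n$ sites. They form a single closed curve exactly when the number of crossings is odd. Average the sum in (4) over all pairs that differ at one site, using $\sqrt{uv}\le(u+v)/2$. The average is at most $1/n$, so $\nu=n$. Preferring one curve to two by a fixed factor $R>1$ thus takes range of order $n^2$, which is necessary and sufficient.

## 5 Discussion

### 5.1 The Number of Layers

WSR raise the concern that the layers are redundant hardware. Inequality (3) shows when they are needed. Under local stabilization, selectivity $R>2$ requires at least $(1-2/R)\sum_S|S|/N$ layers with different lateral interactions.

This is nearly attained if the family splits into $\Lambda$ partitions of $F$. Give each partition its own layer, with unit vertical couplings and

$$f^\alpha=\Big(1-\frac1a\Big)\sum_{S\text{ in partition }\alpha}\frac{\mathbf 1_S\mathbf 1_S^{\mathsf T}}{|S|},\qquad a>1.$$

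All margins equal $1/a$. By Lemma 3 below, every pattern is amplified by $a$, while a set containing at most a fraction $\varphi<1$ of every pattern has gain at most $1/(1-\varphi)$.

### 5.2 Biological Relevance

A network whose excitatory part is unstable by itself is called inhibition-stabilized, and there is evidence that visual cortex works in this regime (Tsodyks et al. 1997; Ozeki et al. 2009). Theorems 1 ii) and 4 give a computational reason for it within symmetric models. At high load, this regime is necessary for amplifying overlapping assemblies evenly and much more strongly than their shared parts, and it can achieve this.

### 5.3 Scope

The ceiling assumes symmetric interactions and auxiliary neurons without afferent input. It does not cover asymmetric circuits or tonically driven disinhibition. It shows that the energy favours an amplified fragment, but a particular trajectory may remain in a weaker metastable state. For finite $m\ge2$, the best selectivity over families covering every feature exactly $m$ times lies between 2 and $2m/(m-1)$, and we have not determined it exactly.

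## Appendix A: Proof of Theorems

### A.1 Transfer Functions and Three Lemmas

A nondecreasing 1-Lipschitz function on $\mathbb R$ is the proximity operator of a proper lower semicontinuous convex function (Combettes & Pesquet 2007). Thus there is such a function $p_i$ with

$$x=\sigma_i(u)\iff u-x\in\partial p_i(x).$$

Since $\sigma_i\ge0$ and $\sigma_i(0)=0$, we may take $p_i(0)=0$, with $p_i$ infinite on the negative axis and nondecreasing on $[0,\infty)$. Put $P(x)=\sum_ip_i(x_i)$. The energy becomes $E+P$, and steady states satisfy $b_i-(Ax)_i\in\partial p_i(x_i)$ at every neuron that is not held silent. For the linear threshold function, $P=0$ on nonnegative vectors.

If $A_0$ is positive definite, then $Q(x)\ge x^{\mathsf T}A_0x$ for $x\ge0$. The energy is then coercive, and ground states exist.

The first lemma adapts the usual truncation argument for Dirichlet forms.

**Lemma 1.** *Let the CLM be locally stabilized, let the steady state $x$ amplify $S$ by $a$, and put $v_i=\min(x_i,a)$. Then $Q(v)+P(v)\le a|S|$.*

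*Proof.* If $x_i>v_i$, then $v_i=a$. Since $0\le v_j\le a$ for all $j$, we get $(Av)_i\ge a\kappa_i>0$. Hence $(x-v)^{\mathsf T}Av\ge0$, that is, $Q(v)\le v^{\mathsf T}Ax$.

Where $x_i>0$, put $\xi_i=b_i-(Ax)_i\in\partial p_i(x_i)$. Convexity gives

$$p_i(v_i)\le\frac{v_i}{x_i}\,p_i(x_i)\le v_i\xi_i.$$

Summing, $Q(v)+P(v)\le v^{\mathsf T}Ax+\sum_{i:\,x_i>0}v_i\xi_i=b\cdot v=a|S|$. ∎

The second lemma is the central step. Its normalization is that of the IMS localization formula (Cycon et al. 1987) and of the radial projection of Lee, Oveis Gharan & Trevisan (2014). We localize each response by all the others and keep track of inhibition.

**Lemma 2.** *Let $A_0$ be positive semidefinite, and let $y^S\ge0$ be finitely many activity vectors. Put $Y_i=(y_i^S)_S$, $\rho_i=\|Y_i\|$ and $z_i^{ST}=y_i^Sy_i^T/\rho_i$, with $z_i^{ST}=0$ if $\rho_i=0$. Then*

$$\sum_{S,T}Q(z^{ST})\le2\sum_SQ(y^S).$$

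*Proof.* Write $Y_i\cdot Y_j=\rho_i\rho_jc_{ij}$ with $c_{ij}\in[0,1]$ and $c_{ii}=1$. Then $\sum_{S,T}z_i^{ST}z_j^{ST}=\rho_i\rho_jc_{ij}^2$, so

$$2\sum_SQ(y^S)-\sum_{S,T}Q(z^{ST})=\sum_{i,j}A_{ij}\rho_i\rho_j\,(2c_{ij}-c_{ij}^2).$$

The last factor lies in $[0,1]$ and equals 1 on the diagonal. Replacing it by 1 where $A_{ij}<0$, and by 0 at the positive off-diagonal entries, can only decrease the sum. The result is $\rho^{\mathsf T}A_0\rho\ge0$. ∎

The third lemma reduces the constructions to a single layer. Write $x_\alpha$ for the activity of layer $\alpha$ and $q_\alpha(u)=u^{\mathsf T}(\mathrm{Id}-f^\alpha)u$.

**Lemma 3.** *Let all $I_r^{\alpha\beta}=1$ and $0<\gamma\le1$. Suppose that $q_\alpha(u)\ge\gamma\|u_F\|^2$ for every $\alpha$ and every $u\ge0$ whose feature part is supported on $D$. Then for any display on $D$, all admissible states have $E\ge-\|h\|^2/(2\gamma)$, and all steady states have gain at most $1/\gamma$.*

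*Proof.* We have

$$Q(x)=\sum_\alpha q_\alpha(x_\alpha)+\sum_r\sum_{\alpha\ne\beta}x_{r\alpha}x_{r\beta}\ge\gamma\sum_{r\in D}s_r^2.$$

Minimizing $\sum_{r\in D}(\gamma s_r^2/2-h_rs_r)$ gives the first claim. At a steady state, $h\cdot s=Q(x)\ge\gamma(h\cdot s)^2/\|h\|^2$, which gives the second. ∎

### A.2 Proof of Theorem 1

Let $x^S$ be the steady state that amplifies $S$. In case i), put $y^S=\min(x^S,a)/a$ and $\Gamma=1$. In case ii), put $y^S=x^S/a$. In both cases, $y^S$ has entries in $[1,\Gamma]$ on the $|S|$ neurons that carry $S$ and vanishes on all other feature neurons. Moreover,

$$Q(y^S)\le\frac1a\sum_{i\ \text{feature}}(y_i^S)^2.$$

In case i) this is Lemma 1. In case ii) it follows from $Q(x^S)=b\cdot x^S$ and $y_i^S\le(y_i^S)^2$ on feature neurons.

Form the vectors $z^{ST}$ of Lemma 2, and set

$$K=\sum_{i\ \text{feature}}\rho_i^2\ \ge\ \sum_S|S|=m\Lambda N.$$

Since $Q\ge0$ on nonnegative vectors, we may drop the terms with $S=T$ and obtain

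$$\sum_{S\ne T}Q(z^{ST})\le\frac{2K}{a}. \tag{5}$$

The feature part of $z^{ST}$ is zero if $S$ and $T$ use different layers. Otherwise it is supported exactly on $S\cap T$ in their common layer. Denote its column activities by $h^{ST}$. At most $\Lambda N$ feature neurons have $\rho_i>0$, so

$$\sum_{S\ne T}\|h^{ST}\|^2=\sum_{\substack{i\ \text{feature}\\ \rho_i>0}}\Big(\rho_i^2-\frac{\sum_S(y_i^S)^4}{\rho_i^2}\Big)\ge K-\Gamma^2\Lambda N\ge K\Big(1-\frac{\Gamma^2}m\Big). \tag{6}$$

By (5) and (6), some pair $S\ne T$ with $h^{ST}\ne0$ satisfies

$$\frac{\|h^{ST}\|^2}{Q(z^{ST})}\ge\frac a2\Big(1-\frac{\Gamma^2}m\Big).$$

Display $h^{ST}$ on $S\cap T$. Then $z^{ST}$ is admissible and $b\cdot z^{ST}=\|h^{ST}\|^2$, so (2) proves the bound.

Finally, in case i) with $\Lambda=1$ and every feature in exactly $m$ patterns, $h^{ST}$ equals $1/\sqrt m$ throughout $S\cap T$. It is a multiple of the unit display. ∎

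### A.3 Proof of Theorem 2

Put $v^S=\min(x^S,a)$, $y^S=v^S/a$ and $Y_i=(y_i^S)_S$. We need a different product, which also controls $P$.

Let $\Pi_k$ be the Euclidean projection onto the set of nonnegative vectors with coordinate sum at most $k$. It is nonexpansive. On a nonnegative vector it subtracts a common $\tau\ge0$ from all coordinates and takes positive parts. Thus, for $Y$ with entries in $[0,1]$, we have $0\le\Pi_kY\le Y$ and $\|\Pi_kY\|^2\le k$.

Let $\hat Y_i=\Pi_mY_i$. Let $\pi_i^S$ be the image under $\Pi_{m-1}$ of $Y_i$ with coordinate $S$ deleted. Define

$$z_i^{ST}=\hat Y_i(S)\,\pi_i^S(T)\quad(S\ne T),\qquad Z_i=(z_i^{ST})_{S\ne T}.$$

At a feature neuron of the common layer, $Y_i$ is the indicator of $m$ patterns. Hence $z^{ST}$ is the indicator of $S\cap T$ in that layer, and it vanishes on all other feature neurons.

For all neurons $i,j$, including $i=j$,

$$Z_i\cdot Z_j=\sum_S\hat Y_i(S)\hat Y_j(S)\,\pi_i^S\cdot\pi_j^S\le(m-1)\,Y_i\cdot Y_j. \tag{7}$$

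Block $S$ of $Z_i-Z_j$ equals $(\hat Y_i(S)-\hat Y_j(S))\pi_i^S+\hat Y_j(S)(\pi_i^S-\pi_j^S)$. By the triangle inequality and nonexpansiveness,

$$\|Z_i-Z_j\|^2\le\big(\sqrt{m-1}+\sqrt m\big)^2\|Y_i-Y_j\|^2\le6(m-1)\|Y_i-Y_j\|^2. \tag{8}$$

Now use the decomposition

$$Q(x)=\sum_i\kappa_ix_i^2+\sum_{i<j}\max(0,-A_{ij})(x_i-x_j)^2+\sum_{i\ne j}\max(0,A_{ij})\,x_ix_j.$$

All its coefficients are nonnegative, so (7) and (8) give

$$\sum_{S\ne T}Q(z^{ST})\le6(m-1)\sum_SQ(y^S).$$

By monotonicity and convexity, $p_i(\frac a3z_i^{ST})\le\frac13\pi_i^S(T)\,p_i(v_i^S)$. Therefore

$$\sum_{S\ne T}P\big(\tfrac a3z^{ST}\big)\le\frac{m-1}3\sum_SP(v^S).$$

Let $\mathcal E_{ST}$ be the value of $E+P$ at $\frac a3z^{ST}$ when $S\cap T$ is displayed at intensity $\lambda$. We have $\sum_{S\ne T}|S\cap T|=(m-1)\sum_S|S|$. With Lemma 1 this yields

$$\sum_{S\ne T}\mathcal E_{ST}\le\frac{m-1}3\sum_S\big(Q(v^S)+P(v^S)-\lambda a|S|\big)\le-\frac{(\lambda-1)a}3\sum_{S\ne T}|S\cap T|.$$

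Disjoint pairs have $\mathcal E_{ST}\ge0$. Some overlap therefore has $\mathcal E_{ST}\le-(\lambda-1)a|S\cap T|/3$, and its ground states have at most this energy. Since $Q$ and $P$ are nonnegative, that energy is at least $-\lambda\sum_{r\in S\cap T}s_r$. The claim follows. ∎

### A.4 Proof of Theorem 3

Let $F=\{1,\dots,n\}^m$. Take as patterns the $mn$ sets obtained by fixing one coordinate. This gives i), and every overlap fixes exactly two coordinates.

Put $\kappa=\varepsilon/a$ and $w=(1-\varepsilon)/a$. Set $f_{rr'}=w/(n-1)$ if $r$ and $r'$ differ in exactly one coordinate, and $f_{rr}=1-\kappa-mw>0$. All other entries are zero. Every margin equals $\kappa$.

On a set that fixes $d$ coordinates, $f$ is symmetric and nonnegative with constant row sum $1-\kappa-dw$. Lemma 3 thus applies with $\gamma=\kappa+dw$. For $d=2$ this is $(2-\varepsilon)/a$, which proves iii).

For $d=1$ it is $1/a$. The state $a\mathbf 1_S$ in one layer has energy $-a|S|/2$ and attains the bound of Lemma 3. It is a ground state, which proves ii). ∎

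### A.5 Proof of Theorem 4

We use one template neuron per pattern in each layer, with global inhibition among the templates as in a standard winner-take-all circuit (Hahnloser 1998). Let there be $M$ patterns, and let $u_S=\mathbf 1_S/\sqrt{|S|}$. For one layer, write $x$ for the feature activities, $c_S$ for the template activities, and $C=\sum_Sc_S$. Define $f$ through

$$q(x,c)=\frac1a\|x\|^2+\frac12\Big(\|x\|^2-2\theta\sum_Sc_S\,u_S\cdot x+\theta^2C^2\Big),$$

where $\theta=\min(1/M,\ \varepsilon/\sqrt N)$. Explicitly,

$$f_{rr}=\frac12-\frac1a,\qquad f_{rS}=\frac\theta2u_S(r),\qquad f_{SS}=1-\frac{\theta^2}2,\qquad f_{ST}=-\frac{\theta^2}2\ \ (S\ne T),$$

and distinct features do not interact directly.

The margin of a feature neuron is at least $\frac12+\frac1a-\theta M/2>0$. The margin of a template is at least $-\theta\sqrt N/2\ge-\varepsilon$. Since $u_S\cdot x\le\|x\|$, nonnegative activities satisfy

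$$q(x,c)\ge\frac1a\|x\|^2+\frac12(\|x\|-\theta C)^2.$$

Hence $Q$ is positive on nonzero nonnegative vectors. The energy is coercive and nonincreasing, which proves i).

The same inequality gives Lemma 3 with $\gamma=1/a$. For the unit display of $S$, take $x=a\mathbf 1_S$ and $c_S=a\sqrt{|S|}/\theta$ in one layer, with all other activities zero. This state has energy $-a|S|/2$, so it is a ground state. This proves ii).

If $x$ is supported on a set $D$ as in iii), then $u_S\cdot x\le\sqrt\varphi\,\|x\|$ for every $S$. Minimizing over $C$ gives $q(x,c)\ge\frac12(1-\varphi)\|x\|^2$. Lemma 3 proves iii). ∎

### A.6 Proof of Theorem 5

Let $b$ equal 1 on all feature neurons and 0 on auxiliary neurons. A stimulus then only determines which vectors are admissible.

*Upper bound.* Fix a ground state for every stimulus. Let $x$ be the one for a target $T$, and $y$ the one for a distractor $D$. Put $V=b\cdot x=Q(x)$ and $W=b\cdot y=Q(y)$. All gains are at least 1, so $V,W\ge n$. Also $\|x_F\|^2\le GV$.

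Let $\mu=b-Ay$. It is nonpositive on auxiliary neurons and on the features of $D$. For any vector $e$ supported on the features, positive semidefiniteness gives

$$|e^{\mathsf T}Ay|\le\sqrt{Q(e)\,W}\le\|e\|\sqrt W.$$

Thus the restriction of $\mu$ to the $n$ features absent from $D$ has norm at most $\sqrt n+\sqrt W\le2\sqrt W$.

Let $x(k)$ be the activity of the feature of $T$ at site $k$. Let $\mu(k)$ be the entry of $\mu$ at the feature absent from $D$ at site $k$. By the two norm bounds, we can choose probability distributions with

$$p_T(k)\ge\frac{x(k)^2}{GV},\qquad p_D(k)\ge\frac{\mu(k)^2}{4W}.$$

Each depends only on its own stimulus. Now

$$V=y^{\mathsf T}Ax+\mu\cdot x\le\sqrt{VW}+2\sqrt{GVW}\sum_{k:\,T_k\ne D_k}\sqrt{p_T(k)p_D(k)}.$$

By (4), the last sum is at most $1/\nu$ for some pair $T,D$. For that pair, $\sqrt{V/W}\le1+2\sqrt G/\nu$.

*Lower bound.* Take $p$ optimal in (4). For each target $T$, let $u_T$ have the entry $\sqrt{p_T(k)}+1/\sqrt n$ on its feature at site $k$, and zero on absent features. Then $\|u_T\|\le2$ and $\sqrt n\le\mathbf 1\cdot u_T\le2\sqrt n$.

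Add an auxiliary neuron with activity $c_T$ for each target. Put $v=\sum_Tc_Tu_T$ and $C=\sum_Tc_T$, and define

$$Q(x,c)=\frac{\|x\|^2+C^2}{G}+\Big(1-\frac1G\Big)\|x-v\|^2.$$

This form is positive semidefinite, its feature block is the identity, and the network has range $G$. For a target $T$, insert $x=u_T$ and $c_T=1$, with the other auxiliary activities zero, in (2). This gives gain at least $G/5$.

For a distractor $D$, split $v$ into $v_{\rm in}$ on the displayed features and $v_{\rm out}$ on the absent ones. Take the inner product of $v_{\rm out}$ with the unit vector $(\sqrt{p_D(k)})_k$. By (4), this gives $\|v_{\rm out}\|\ge C/\nu$. Every admissible $(x,c)$ therefore satisfies

$$\mathbf 1\cdot x\le\sqrt n\,\|x-v_{\rm in}\|+2\sqrt n\,C\le\sqrt n\,\big(\|x-v_{\rm in}\|+2\nu\|v_{\rm out}\|\big)\le\sqrt{n(1+4\nu^2)}\ \|x-v\|.$$

Since $G\ge2$ and $\nu\ge1$, we obtain $(\mathbf 1\cdot x)^2\le10\,n\nu^2\,Q(x,c)$. By (2), the distractor gain is at most $10\nu^2$, and the ratio is at least $G/(50\nu^2)$. ∎
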